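# A Rigidity Theorem for the Small-Step Stability of Adaptive Variable-Metric Projection Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reducing the step size is the usual remedy when the metric of an adaptive projection algorithm fluctuates. We determine when this remedy is guaranteed to work, for noiseless data, nondegenerate stationary inputs with summable mixing coefficients, uniformly conditioned metrics, and at least three taps. For projections onto one hyperplane, it works against every input-independent or slowly varying metric *if and only if* the line spanned by the input vector is distributed like that of a zero-mean Gaussian vector. For every other input, some input-independent metric with arbitrarily small increments makes the filter diverge exponentially, almost surely, at *all* sufficiently small step sizes. Dually, every periodic metric that is not constant up to scaling, however small its fluctuation, causes such divergence for some i.i.d. input vectors. For affine projections of order two or more, even Gaussian inputs fail: every exponentially mixing signal with densities and a third moment admits a destabilizing metric once the filter is long enough. The proofs reduce stability to Kakutani's characterization of inner-product spaces.

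## 1. Introduction

Yukawa and Yamada [1] treated the transform-domain [2], LMS-Newton [3], proportionate [4, 5], and Krylov-proportionate [6] adaptive filters as one algorithm: a relaxed projection in a metric that changes with time. They proved monotone approximation and convergence under a small-fluctuation assumption that involves the trajectory itself. From this analysis and from simulations, they concluded that a smaller step size protects the algorithm against larger fluctuations. Whether that principle is true in general was not settled.

Other available results do not decide the question. The deterministic theory of Combettes and Vũ [7] requires summable changes of the metric, which excludes persistent fluctuation. Dallinger and Rupp [8, 9] showed that time-varying step-size matrices can destroy robustness against worst-case signals. Statistical analyses of proportionate filters, such as [10], rely on approximations. Averaging theory [11] reduces small-step behavior to a mean matrix, but does not say when that matrix is stable. The closest precedent we know is due to Sethares [12], who destabilized LMS variants with nonlinear data functions by choosing suitable periodic inputs.

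This paper finds the exact range of validity of the principle, in the setting stated in the abstract.

- First, we fix the input. It tolerates all input-independent or slowly varying metrics exactly when it is *angular Gaussian* (Theorems 1 and 2). No density, moment, or independence assumption is made on the input.
- Second, we fix a periodic or stationary mixing metric. It is harmless for all inputs independent of it exactly when the geometric mean of the quadratic forms of its inverse is again quadratic (Theorem 3).
- Third, we show that for long affine projection filters no regular input is tolerant (Theorem 4).

The cause of the instability is the metric-dependent normalization, which is what makes the update a projection. A normalization that does not involve the metric removes it (Proposition 3).

Section 2 describes the algorithms, and Section 3 states the geometric results. Section 4 contains the stability theorems, Section 5 gives examples, and Section 6 concludes. The main proofs are in the appendices.

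## 2. Variable-Metric Projection Algorithms and Their Mean Matrices

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal P$ for the set of symmetric positive definite $N\times N$ matrices. For $R\in\mathcal P$, $\|x\|_R^2:=x^TRx$, and $\|\cdot\|_R$ also denotes the induced operator norm.

*2.1. The Algorithm.* An unknown system $h^*\in\mathbb R^N$ is observed without noise through $d_k=u_k^Th^*$. For a projection order $r\ge1$, let
$$U_k:=[u_k,\dots,u_{k-r+1}],\qquad e_k:=U_k^Th_k-[d_k,\dots,d_{k-r+1}]^T .$$
We describe the metric $G_k$ by its inverse $D_k:=G_k^{-1}\in\mathcal P$.

**Scheme 1** (variable-metric projection). Given $h_0$ and a step size $\lambda>0$, let
$$h_{k+1}:=h_k-\lambda D_kU_k(U_k^TD_kU_k)^{-1}e_k. \tag{1}$$

The case $r=1$ is [1, Example 1]. The case $r\ge2$ is the variable-metric form of the affine projection algorithm [13]. The error $x_k:=h_k-h^*$ obeys
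$$x_{k+1}=\bigl(I-\lambda\Pi(D_k,U_k)\bigr)x_k,\qquad \Pi(D,U):=DU(U^TDU)^{-1}U^T. \tag{2}$$
The matrix $\Pi(D,U)$ is unchanged by scaling $D$, and it depends on $U$ only through its range. On a compact subset of $\mathcal P$ it is therefore bounded and Lipschitz in $D$, uniformly in $U$.

*2.2. Mean Matrices.* Define $M(D):=E\,\Pi(D,U_0)$. For $r=1$ and $u:=u_0$,
$$M(D)=DC(D),\qquad C(D):=E\,\frac{uu^T}{u^TDu}. \tag{3}$$
We call $u$ *nondegenerate* if $u\ne0$ almost surely (a.s.) and no hyperplane through the origin contains $u$ a.s. In that case $C(D)\in\mathcal P$, so each $M(D)$ has positive eigenvalues. A fluctuating metric, however, produces *sums* of such matrices.

We call $u$ *angular Gaussian with matrix $R\in\mathcal P$* if the line $\mathbb Ru$ has the same law as the line spanned by an $\mathcal N(0,R)$ vector (cf. [14]). Zero-mean Gaussian vectors and their scale mixtures are examples.

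**Fact 1.** *If $r=1$ and $u$ is angular Gaussian with matrix $R$, then $RM(D)\in\mathcal P$ for every $D\in\mathcal P$.*

Indeed, the substitutions $u\to R^{-1/2}u$, $x\to R^{1/2}x$, and $D\to R^{1/2}DR^{1/2}$ reduce the claim to $R=I$. In an eigenbasis of $D$, sign symmetry then makes $C(D)$ diagonal. This symmetry is familiar from the Gaussian analysis of the normalized LMS algorithm [15].

## 3. Rigidity of the Mean Matrices

In this section $r=1$.

*3.1. A Fixed Input.* The main geometric result is a strong converse of Fact 1.

**Theorem 1.** *Let $N\ge3$, and let $u$ be nondegenerate. The following statements are equivalent.*

(a) *$u$ is angular Gaussian.*

(b) *There is $R\in\mathcal P$ such that $RM(D)+M(D)^TR\in\mathcal P$ for all $D\in\mathcal P$.*

(c) *For all $D,D'\in\mathcal P$, no eigenvalue of $M(D)+M(D')$ has negative real part.*

*Proof.* See Appendix B. □

The proof studies the geometric mean $F(v)=\exp E\log(|u^Tv|/\|u\|)$, which is at first only upper semicontinuous. Pairs $D,D'$ that are nearly of rank one force $F$ to be a norm. Pairs that are nearly of ranks $1$ and $N-1$ force every hyperplane to admit a contractive projection. Kakutani's theorem [16] then makes the norm Euclidean.

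*3.2. A Fixed Distribution of Metrics.* For a compactly supported probability measure $\mu$ on $\mathcal P$, define
$$Q_\mu(y):=\exp\int\log(y^TDy)\,d\mu(D). \tag{4}$$

**Proposition 1.** *Let $N\ge3$.*

(a) *If $Q_\mu(y)=y^T\bar Dy$ for some $\bar D\in\mathcal P$, then $\int M\,d\mu=M(\bar D)$ for every input law.*

(b) *If $Q_\mu$ is not a quadratic form, then $\det\int M\,d\mu<0$ for some input law with a density.*

(c) *Suppose that $\mu$ is the empirical measure of a finite list, or is carried by matrices $V\operatorname{diag}(d)V^T$ with $V$ fixed. Then $Q_\mu$ is quadratic only if $\mu$ is carried by the multiples of one matrix.*

*Proof.* See Appendix B. □

## 4. A Stochastic Analysis

*4.1. Monotone Approximation in the Input Metric.* The monotone approximation in [1] refers to a constant metric that is generally unknown. For independent angular Gaussian inputs, $R$ plays this role in the mean-square sense, however fast the metric changes.

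**Proposition 2.** *Let $r=1$, and let the $u_k$ be i.i.d. and angular Gaussian with matrix $R$. Let $D_k$ be determined by the past inputs, and let the condition number of $R^{1/2}D_kR^{1/2}$ be at most $\kappa$. For $\lambda\le2/\kappa$,*
$$E\bigl[\|x_{k+1}\|_R^2\mid\text{past}\bigr]\le\Bigl(1-\frac\lambda N\Bigl(\frac2\kappa-\lambda\Bigr)\Bigr)\|x_k\|_R^2. \tag{5}$$

*Proof.* Reduce to $R=I$ and scale $D=D_k$ so that $I/\kappa\preceq D\preceq I$. Then $E\,\Pi^T\Pi\preceq C(D)$ and $C(D)\succeq I/N$. Since $D$ and $C(D)$ commute, $M(D)\succeq C(D)/\kappa$. Expanding $\|x_{k+1}\|^2$ gives (5). □

*4.2. Almost Sure Convergence and Divergence.* We now drop independence, so that tapped delay lines are covered.

**Assumption 1.** The process $(u_k)$ is strictly stationary with summable strong mixing coefficients, $u_0$ is nondegenerate, and $U_0$ has rank $r$ a.s.

The two behaviors of interest are
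$$\limsup_{k\to\infty}k^{-1}\log\|x_k\|\le-c\lambda\quad\text{a.s., for every }h_0, \tag{6}$$
$$\liminf_{k\to\infty}k^{-1}\log\|x_k\|\ge c\lambda\quad\text{a.s., for every }h_0\ne h^*. \tag{7}$$
The algorithm is *small-step stable* if there are $c,\lambda_0>0$ such that (6) holds for every $\lambda\in(0,\lambda_0]$. It is *small-step divergent* if the same is true of (7).

**Theorem 2** (tolerant inputs). *Let $r=1$ and $N\ge3$, and suppose Assumption 1.*

(a) *Let $u_0$ be angular Gaussian. For every compact $\mathcal D\subset\mathcal P$ there are $c,\delta,\lambda_0>0$ such that (6) holds for all $\lambda\le\lambda_0$ and all sequences $(D_k)\subset\mathcal D$ of either of two kinds: (i) sequences independent of the input; (ii) sequences, depending on the data in any way, that a.s. satisfy*
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\|D_{k+1}-D_k\|\le\delta. \tag{8}$$

(b) *Suppose that $u_0$ is not angular Gaussian. Then there is a compact $\mathcal D\subset\mathcal P$ with the following property. For every $\delta>0$, some random sequence $(D_k)\subset\mathcal D$, independent of the input and satisfying $\|D_{k+1}-D_k\|\le\delta$ for all $k$, makes Scheme 1 small-step divergent.*

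**Theorem 3** (harmless metrics). *Let $r=1$ and $N\ge3$. Let $(D_k)$ lie in a compact subset of $\mathcal P$. Suppose that it is either deterministic and periodic, or stationary with summable strong mixing coefficients. Let $\mu$ be its empirical measure over a period or its marginal law, respectively.*

(a) *If $Q_\mu$ is a quadratic form, Scheme 1 is small-step stable for every input that satisfies Assumption 1 and is independent of $(D_k)$.*

(b) *Otherwise, it is small-step divergent for some i.i.d. input vectors that have a density and are independent of $(D_k)$.*

**Theorem 4** (affine projections). *Let $r\ge2$ and $u_k=[s_k,\dots,s_{k-N+1}]^T$. Suppose that the signal $(s_k)$ is strictly stationary, has exponentially decaying strong mixing coefficients, has finite-dimensional densities, and satisfies $E|s_0|^3<\infty$. Then the conclusion of Theorem 2(b) holds for all sufficiently large $N$.*

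All of these instabilities disappear when the metric is removed from the normalization.

**Scheme 2** (metric-free normalization). Replace (1) by
$$h_{k+1}:=h_k-\lambda D_kU_k(U_k^TU_k)^{-1}e_k. \tag{9}$$

**Proposition 3.** *For Scheme 2, the conclusion of Theorem 2(a) holds for every $r$ and every input satisfying Assumption 1.*

*Proofs of Theorems 2–4 and Proposition 3.* See Appendix D. □

*Remark 1* (On the positive statements). Theorems 2(a) and 3(a) and Proposition 3 follow by standard averaging once the right constant metric is identified. The normalization in (9) is of the kind already used in [4]. The main contribution is the converse statements.

*Remark 2* (On the negative statements). (a) The destabilizing sequence does not depend on $\lambda$. Reducing $\lambda$ therefore slows the divergence without stopping it. This does not contradict [1, Theorem 1], whose hypotheses restrict the trajectory.

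(b) The metrics in Theorems 2(b) and 4 are constructed for the purpose and may be badly conditioned. We do not claim that the designs in [2–6] generate them. The inputs in Theorem 3(b) are independent vectors rather than the contents of a delay line.

## 5. Examples

*5.1. Standard Designs with Gaussian Input.* Take $r=1$ and $N\ge3$. Let the input be a nonzero, zero-mean Gaussian ARMA signal, which is exponentially mixing [17]. Up to scaling, the proportionate algorithm [4] and the regularized improved proportionate algorithm [5] use diagonal matrices $D(h_k)$ with entries
$$\max\Bigl\{\sigma,\frac{|h^{(i)}|}{\max\{\varepsilon,\|h\|_\infty\}}\Bigr\}
\qquad\text{and}\qquad
\frac{1-\vartheta}N+\frac{\vartheta|h^{(i)}|}{\|h\|_1+\varepsilon},$$
respectively, where $\sigma,\varepsilon>0$ and $0\le\vartheta<1$. The Krylov-proportionate design with a fixed basis, [1, (15)–(16)], is the second rule in rotated coordinates.

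Each rule takes values in a compact subset of $\mathcal P$ and satisfies
$$\|D(h')-D(h)\|\le L\,\frac{\|h'-h\|}{1+\|h\|}$$
for some $L$. By (2), $\|D_{k+1}-D_k\|=O(\lambda(1+\|h^*\|))$ uniformly in $h_k$. Theorem 2(a) thus gives *global, almost sure, exponential convergence* of all three algorithms for small $\lambda$, without an independence assumption.

The transform-domain and LMS-Newton metrics are functions of $\hat R_{k+1}=(1-\rho)\hat R_k+\rho u_ku_k^T$. The long-run average of $\|\hat R_{k+1}-\hat R_k\|$ is at most $2\rho E\|u_0\|^2$. If the eigenvalues of the metric are clipped to a fixed positive interval, then (8) holds for small $\rho$, and the same conclusion follows.

*5.2. White Non-Gaussian Input.* Let $N\ge3$, and let the samples $s_k$ be i.i.d., symmetric, and a.s. nonzero. Then Theorem 2(b) applies *unless the samples are Gaussian*.

To see this, suppose that $u_0$ is angular Gaussian. Sign and permutation symmetry give $R\propto I$. We now use Kotlarski's argument [18]. Let $\theta$ be the characteristic function of $\log|s_0|$ divided by the nonvanishing one of $\log|g|$, where $g\sim\mathcal N(0,1)$. The joint law of $|s_1/s_3|$ and $|s_2/s_3|$ gives $\theta(a)\theta(b)\theta(-a-b)=1$. Hence $\theta(a)=e^{ia\tau}$ for some real $\tau$, and $s_0$ is Gaussian.

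The mechanism can be seen by hand for binary samples and $N=2$. In the basis $[1,\pm1]^T/\sqrt2$,
$$D=\begin{bmatrix}1&2\\2&5\end{bmatrix},\qquad D'=\begin{bmatrix}5&2\\2&1\end{bmatrix}
\qquad\text{give}\qquad
M(D)+M(D')=\begin{bmatrix}1&6/5\\6/5&1\end{bmatrix},$$
which has the eigenvalue $-1/5$.

*5.3. Cyclic Fluctuations.* The experiment in [1, Section 5.2] adds $\varrho/N$ to one diagonal entry of a fixed $D$ at a time, cyclically. For Gaussian ARMA input, Theorem 2(a) shows that every $\varrho$ is tolerated at small step sizes, in agreement with the trend observed there. In contrast, Proposition 1(c) and Theorem 3(b) show that for *every* $\varrho>0$, some i.i.d. input vectors make the same algorithm small-step divergent.

## 6. Conclusion

For noiseless data, inputs satisfying Assumption 1, and at least three taps, a small step size is a universal remedy for the fluctuations considered here exactly when the input is angular Gaussian. This protection belongs to projection order one. It is lost for long affine projection filters driven by regular signals. A metric-free normalization restores it for all inputs and orders. It remains open to quantify the tolerable conditioning for a given non-Gaussian input, and to classify the inputs that tolerate all diagonal metrics.

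## Appendices

## A. Tools

*A.1. Contractive Projections.* Kakutani's theorem [16] states that a three-dimensional real normed space is Euclidean if every plane through the origin is the range of a linear projection of norm one.

The same holds for hyperplanes in any finite dimension $N\ge3$. Indeed, in the dual space every line is then the kernel of a norm-one projection, and such a projection preserves every subspace containing the line. Kakutani's theorem therefore applies to the dual of each three-dimensional subspace of the dual space. The parallelogram law follows.

**Lemma A.1.** *Let $N\ge3$. Let $F$ be continuous, positive off the origin, and satisfy $F(ty)=|t|F(y)$. Suppose that for every $\nu$ in a dense subset of the unit sphere there is $a\ne0$ with $\nu^Ta\ge0$ and*
$$F(e^{-ta\nu^T}y)\le F(y)\qquad(t\ge0,\ y\in\mathbb R^N).$$
*Then $F^2$ is a quadratic form.*

*Proof.* Since $F$ is comparable to $\|\cdot\|$, the matrices that do not increase $F$ form a compact semigroup $\mathcal S$. If $\nu^Ta=0$, then $e^{-ta\nu^T}=I-ta\nu^T$ is unbounded. Hence $\nu^Ta>0$, and letting $t\to\infty$ gives a projection onto $\nu^\perp$ in $\mathcal S$. By compactness, every hyperplane is the range of a projection in $\mathcal S$.

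These projections are contractions for the norm whose unit ball is $\operatorname{conv}\{F\le1\}$. That norm is therefore Euclidean, and the projections are orthogonal for it. Given two of its unit vectors at angle $\theta$, a product of $m$ orthogonal hyperplane projections maps the first to $\cos^m(\theta/m)$ times the second. Letting $m\to\infty$ shows that $F$ is constant on its unit sphere. □

*A.2. Mixing.* Let $\alpha(n)$ be the strong mixing coefficients of a stationary process. We use two results of Ibragimov [19].

1. Bounded variables $X,X'$ that depend on parts of the process separated by $n$ steps satisfy $|\operatorname{Cov}(X,X')|\le4\alpha(n)\|X\|_\infty\|X'\|_\infty$.
2. A centered stationary sequence with a finite third absolute moment and $\sum\alpha(n)^{1/3}<\infty$ obeys the central limit theorem.

By the first result, a sum of $n$ bounded functions of successive windows of fixed length has variance $O(n)$ when $\alpha$ is summable. Chebyshev's inequality and the Borel–Cantelli lemma along the squares then give the strong law for the centered sums. The functions need not be identical.

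## B. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Fact 1 gives (a)⇒(b), and Lyapunov's criterion gives (b)⇒(c). Assume (c), and normalize $\|u\|=1$. Let $\mathcal M$ be the closure of $\{M(D):D\in\mathcal P\}$. Every element of $\mathcal M$ has trace one. The sum of any two elements has its spectrum in the closed right half-plane.

Define
$$\phi(v):=E\log|u^Tv|,\qquad \phi_\epsilon(v):=\tfrac12E\log\bigl((u^Tv)^2+\epsilon^2\bigr),\qquad F:=e^\phi .$$
The smooth functions $\phi_\epsilon$ decrease to $\phi$ as $\epsilon\downarrow0$, so $\phi$ is upper semicontinuous. By Fubini's theorem it is finite almost everywhere. Also $F(tv)=|t|F(v)$ and $F(v)\le\|v\|$.

Call $b$ an *upper slope at $v$* if $\phi(v)>-\infty$ and, for some $L \ge 0$,
$$\phi(y)\le\phi(v)+b^T(y-v)+L\|y-v\|^2\qquad\text{for all }y.$$

**Step 1.** *If $b$ is an upper slope at $v$, then $vb^T\in\mathcal M$. In particular, $b^Tv=1$.*

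Put $\zeta(y):=b^T(y-v)+(L+1)\|y-v\|^2$, so that $v$ is the unique maximizer of $\phi-\zeta$. Let $v_\epsilon$ maximize $\phi_\epsilon-\zeta$. The maximum is at least $\phi(v)$, and $\phi_\epsilon$ grows at most logarithmically. Hence $v_\epsilon$ stays bounded as $\epsilon\downarrow0$.

Any cluster point $y$ satisfies $(\phi_{\epsilon'}-\zeta)(y)\ge\phi(v)$ for every $\epsilon'>0$, so $y=v$. Thus $v_\epsilon\to v$ and $\nabla\phi_\epsilon(v_\epsilon)=\nabla\zeta(v_\epsilon)\to b$. By (3),
$$M(v_\epsilon v_\epsilon^T+\epsilon^2I)=v_\epsilon\nabla\phi_\epsilon(v_\epsilon)^T+E\,\frac{\epsilon^2uu^T}{(u^Tv_\epsilon)^2+\epsilon^2}.$$
Since $\phi(v)$ is finite, $u^Tv\ne0$ a.s. The last term therefore tends to zero by bounded convergence.

**Step 2.** *Let $A$ be a matrix such that $b^TAv\ge0$ whenever $b$ is an upper slope at $v$. Then $\phi(e^{TA}y)\ge\phi(y)$ for all $y$ and all $T\ge0$.*

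We use a penalization argument from nonsmooth analysis (cf. [20]). If the claim fails, then $\phi(e^{TA}y)+\eta T<\phi(y)$ for some $y$, $T$, and $\eta>0$. Let $(z,t)$ maximize
$$\phi(e^{tA}z)+\eta t-L\|z-y\|^2\qquad\text{over }\mathbb R^N\times[0,T].$$
The maximum exists and is at least $\phi(y)$, and $z\to y$ as $L\to\infty$. Upper semicontinuity at $e^{TA}y$ then forces $t<T$ for large $L$.

Maximality in $z$ shows that $b:=2Le^{-tA^T}(z-y)$ is an upper slope at $v:=e^{tA}z$. Now compare $(z,t)$ with $(e^{-sA}z,t+s)$ and let $s\downarrow0$. This gives
$$0\ge\eta+2L(z-y)^TAz=\eta+b^TAv,$$
a contradiction.

**Step 3.** *$F$ is a norm.*

Fix an upper slope $b'$ at a point $w$. Then $P:=wb'^T$ is a projection. For any upper slope $b$ at $v$, the nonzero eigenvalues of $vb^T+wb'^T$ are the nonzero numbers among
$$1\pm\sqrt{(b^Tw)(b'^Tv)}.$$
Step 1 and (c) give $(b^Tw)(b'^Tv)\le1$, that is, $b^T(I-P)v\ge0$. Apply Step 2, noting that $e^{T(I-P)}=P+e^T(I-P)$. For every $y$ with $b'^Ty=1$, we obtain
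$$\phi(y)\ge\phi\bigl(w+s(y-w)\bigr),\qquad 0<s\le1. \tag{B.1}$$

To pass to $s=0$, let $\Lambda(\tau):=\int_0^1\log|1+s\tau|\,ds$. This function is continuous, vanishes at $0$, and tends to $+\infty$ as $|\tau|\to\infty$. In particular, it is bounded below. For any $z$,
$$\frac1\sigma\int_0^\sigma\phi(w+sz)\,ds=\phi(w)+E\,\Lambda\Bigl(\sigma\frac{u^Tz}{u^Tw}\Bigr). \tag{B.2}$$
Average (B.1) over $(0,\sigma)$ and let $\sigma\downarrow0$. Fatou's lemma gives $\phi(y)\ge\phi(w)$. By homogeneity,
$$F(y)\ge F(w)\,|b'^Ty|\qquad\text{for all }y.$$

Let $\tilde F$ be the supremum of the right side over all pairs $(w,b')$. It is a seminorm, $\tilde F\le F$, and equality holds at every point that has an upper slope. If $F(y)>0$, let $w_L$ maximize $\phi-L\|\cdot-y\|^2$. Then $w_L$ has an upper slope, $F(w_L)\ge F(y)$, and $w_L\to y$ as $L\to\infty$. Hence $\tilde F(y)\ge F(y)$, and $F=\tilde F$ is a seminorm.

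Finally, suppose that $F(z)=0$ for some $z\ne0$. Then $\phi(w+sz)=\phi(w)$ for all $s$. But $u^Tz\ne0$ with positive probability, so the right side of (B.2) tends to infinity with $\sigma$. This contradiction proves that $F$ is a norm.

**Step 4.** *$F^2$ is a quadratic form.*

For an upper slope $b$ at $v$, we have $\det(M(D)+vb^T)\ge0$ and $\det M(D)>0$. Therefore
$$1+b^TM(D)^{-1}v\ge0. \tag{B.3}$$
Let $\nu$ be a unit vector such that $u\ne\pm\nu$ a.s. This excludes only countably many vectors. For $0<\epsilon\le1$, set
$$D_\epsilon:=\nu\nu^T+\epsilon^{-1}(I-\nu\nu^T),\qquad C_\epsilon:=C(D_\epsilon),\qquad a_\epsilon:=C_\epsilon^{-1}\nu .$$
Then $C_\epsilon\to0$ by bounded convergence, while $C_\epsilon\succeq\epsilon C(I)$. Thus $\|a_\epsilon\|\to\infty$, $\nu^Ta_\epsilon>0$, and
$$M(D_\epsilon)^{-1}=a_\epsilon\nu^T+\epsilon C_\epsilon^{-1}(I-\nu\nu^T)=a_\epsilon\nu^T+O(1).$$
Let $a$ be a cluster point of $a_\epsilon/\|a_\epsilon\|$, so that $\nu^Ta\ge0$. Dividing (B.3) by $\|a_\epsilon\|$ gives $b^T(a\nu^T)v\ge0$ for every pair $(v,b)$. By Steps 2 and 3, Lemma A.1 applies. Hence $F(v)^2=v^TRv$ for some $R\in\mathcal P$.

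**Step 5.** *$u$ is angular Gaussian.*

This is the Fourier uniqueness argument used for embeddings in $L_0$ [21]. Let $u'$ be an $\mathcal N(0,R)$ vector normalized to unit length. Then $E\log|u'^Tv|$ differs from $\phi(v)$ by a constant.

Let $\psi\in C_c^\infty(\mathbb R^N\setminus\{0\})$ be real and even. Choose a real Schwartz function $f$ with $\psi(\xi)=\int f(v)\cos(\xi^Tv)\,dv$. In particular, $\int f=0$. The integrals $\int_0^K(\cos t-\cos ts)\,dt/t$ tend to $\log|s|$ as $K\to\infty$, and they are bounded in modulus by $2\bigl|\log|s|\bigr|$. Therefore
$$\int f(v)\log|u^Tv|\,dv=-\int_0^\infty\psi(tu)\,\frac{dt}t .$$
The right side thus has the same expectation for $u$ and $u'$. As $\psi$ varies, it ranges over all smooth even functions on the sphere. Hence $\mathbb Ru$ and $\mathbb Ru'$ have the same law. □

*Proof of Proposition 1.* Put $g:=\nabla\log Q_\mu^{1/2}$. Then
$$g(y)=\int\frac{Dy}{y^TDy}\,d\mu(D),\qquad g(y)^Ty=1,\qquad \int M\,d\mu=E\,g(u)u^T .$$
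This proves (a).

For (b), suppose that
$$\det[g(y_1),\dots,g(y_N)]\,\det[y_1,\dots,y_N]\ge0 \tag{B.4}$$
for all nonzero $y_1,\dots,y_N$. Fix a unit vector $\nu$. Choose nonzero $y_1,\dots,y_{N-1}\in\nu^\perp$ successively so that $y_j\perp g(y_i)$ for $i<j$. The matrix $(g(y_i)^Ty_j)$ is unit triangular, so both families are linearly independent.

As a function of $y=y_N$, (B.4) now reads $(g(y)^Ta)(\nu^Ty)\ge0$ for some fixed $a\ne0$. Taking $y=a$ gives $\nu^Ta\ge0$. Differentiation shows that $Q_\mu$ does not increase along $e^{-ta\nu^T}y$. By Lemma A.1, $Q_\mu$ is quadratic.

Consequently, if $Q_\mu$ is not quadratic, some tuple violates (B.4). The uniform law on this tuple gives $\det E\,g(u)u^T<0$. The function $g(y)y^T$ is bounded and continuous off the origin, so the inequality survives the addition of a small Gaussian vector to $u$.

For (c), a list of length $p$ gives the polynomial identity $\prod_ky^TD_ky=Q_\mu(y)^p$. Positive definite quadratic forms are irreducible over $\mathbb R$, so all the $D_k$ are proportional.

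In the diagonal case, change coordinates so that $V=I$. Then $Q_\mu$ is even in each coordinate, so it is a diagonal form. Evaluate it at the first and $j$th coordinate vectors and at their sum. With $\theta:=d_1/(d_1+d_j)$, this gives
$$\exp\int\log\theta\,d\mu+\exp\int\log(1-\theta)\,d\mu=1 .$$
By the equality case of Jensen's inequality, $\theta$ is constant. □

## C. Two Lemmas on Small Step Sizes

Both lemmas concern the recursion $x_{k+1}=(I-\lambda A_k)x_k$. If the $A_k$ have operator norm at most $B$ and $\lambda nB\le1$, then the transition matrix over $n$ steps satisfies, in the same norm,
$$\Phi=I-\lambda\sum_kA_k+\Delta,\qquad\|\Delta\|\le(\lambda nB)^2. \tag{C.1}$$

**Lemma C.1.** *Let $\|A_k\|_R\le B$ and $x^TRM_kx\ge4c\|x\|_R^2$ for all $k$ and $x$, where $c>0$. Suppose that for some $n$ the block sums $S_i:=\sum_{k=in}^{in+n-1}(A_k-M_k)$ satisfy*
$$\limsup_{m\to\infty}\frac1m\sum_{i<m}\|S_i\|_R\le2cn .$$
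*Then $\limsup k^{-1}\log\|x_k\|\le-c\lambda$ for $\lambda\le\min\{1/(nB),\,c/(2nB^2)\}$.*

*Proof.* By (C.1) and $\sqrt{1+t}\le1+t/2$, the transition matrix of block $i$ has $R$-norm at most
$$1-4c\lambda n+\lambda\|S_i\|_R+2(\lambda nB)^2 .$$
Take logarithms and sum over the blocks. □

Divergence needs more than averaging, because a rare block could turn the error into a contracting direction. We use independent randomness to exclude this, an idea familiar from the stability theory of Lyapunov exponents [22].

**Lemma C.2.** *Let $(Y_k)$ be stationary with summable strong mixing coefficients, and let $(Z_k)$ be i.i.d. and independent of $Y$. Let $A_k=f_k(Y_k,Z_k)$, where $\|f_k\|\le B$ and $f_{k+p}=f_k$. Assume the following.*

(i) *$\bar A:=p^{-1}\sum_{k<p}EA_k$ has an eigenvalue with negative real part.*

(ii) *For almost every $Y$ there is $n$ such that, for all orthogonal unit vectors $q,x$, the conditional law of $\sum_{k<n}q^TA_kx$ given $Y$ has no atoms.*

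*Then the recursion is small-step divergent.*

*Proof.* **Step 1: robust growth.** Split $\mathbb R^N$ into the spectral subspaces of $e^{-\bar A}$ for the eigenvalues of modulus greater than one and at most one. For some $\gamma>0$ and suitable norms on these subspaces, $e^{-\bar A}$ expands the first by at least $e^{3\gamma}$ and the second by at most $e^\gamma$.

For small $\theta>0$, every matrix within distance $\theta$ of $e^{-\bar A}$ preserves the cone in which the first component is the larger one. On that cone it expands the first component by at least $e^{2\gamma}$. Hence any product of $J$ such matrices has norm at least $e^{\gamma J}$ when $J$ is large.

**Step 2: averaging.** Let $m:=p\lceil1/(p\lambda)\rceil$. Split a block of $m$ steps into $K$ nearly equal parts, with $K$ fixed. On each part, $\lambda\sum EA_k=\bar A/K+O(\lambda)$. By Appendix A.2, $\lambda\sum(A_k-EA_k)$ has second moment $O(\lambda)$.

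By Chebyshev's inequality and (C.1), outside an event of probability $O(\lambda)$, each part has transition matrix $e^{-\bar A/K}+O(K^{-2})$. If $K$ is large enough, the transition matrix of the whole block is then within $\theta$ of $e^{-\bar A}$.

**Step 3: anticoncentration.** Fix $\epsilon>0$ with $(1-4\epsilon)\gamma/2-8\epsilon B\ge\gamma/4$. The property in (ii) persists when $n$ increases. Choose a multiple $n$ of $p$ for which it holds with probability at least $1-\epsilon$. For the transition matrix $\Phi$ of these $n$ steps, define
$$\chi_\lambda(Y):=\sup_{\|q\|=\|x\|=1}P\bigl(|q^T\Phi x|<\lambda^2\mid Y\bigr).$$

We claim that $\chi_\lambda(Y)\to0$ as $\lambda\to0$ whenever the property holds. Otherwise there are sequences $\lambda\to0$, $q_\lambda\to q$, and $x_\lambda\to x$ along which the probability stays bounded away from zero. By (C.1), $q_\lambda^Tx_\lambda/\lambda$ is then bounded, so $q\perp x$. Any cluster value of this quotient is an atom of $\sum_{k<n}q^TA_kx$, contrary to (ii).

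It follows that $P(\chi_\lambda>\epsilon)\le2\epsilon$ for small $\lambda$.

**Step 4: cycles.** Let $J:=\lceil(4/\gamma)\log(1/\lambda)\rceil$. Divide time into cycles of length $\ell:=n+Jm$. Each cycle consists of $n$ steps with transition matrix $\Phi$, followed by $J$ blocks with total transition matrix $\Psi$. Let $x$ be the direction of the error at the start of the cycle, and let $q$ be a top right singular vector of $\Psi$. Call the cycle *good* if:

1. $\chi_\lambda\le\epsilon$ for its first $n$ steps;
2. each of its $J$ blocks has transition matrix within $\theta$ of $e^{-\bar A}$;
3. $|q^T\Phi x|\ge\lambda^2$.

A good cycle multiplies the error norm by at least $\|\Psi\|\lambda^2\ge e^{\gamma J/2}$. For small $\lambda$, any cycle multiplies it by at least $(1-\lambda B)^\ell\ge e^{-2BJ}$.

By the ergodic theorem, the cycles that violate condition 1 or 2 have frequency at most $2\epsilon+O(J\lambda)\le3\epsilon$. Now condition on $Y$, on the $Z_k$ of the earlier cycles, and on those of the current $J$ blocks. This fixes $q$ and $x$ and leaves the first $n$ variables $Z_k$ of the cycle independent. Hence the conditional probability that condition 1 holds and condition 3 fails is at most $\epsilon$. By the strong law for bounded martingale differences, such cycles have upper frequency at most $\epsilon$.

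Thus the bad cycles have upper frequency at most $4\epsilon$ a.s., and for small $\lambda$,
$$\liminf_{k\to\infty}k^{-1}\log\|x_k\|\ge\frac{\gamma J}{4\ell}\ge\frac{\gamma\lambda}8 . \qquad\square$$

## D. Proofs of Theorems 2–4 and Proposition 3

*Proof of Theorem 2(a).* Apply Lemma C.1 with $A_k=\Pi(D_k,u_k)$ and $M_k=M(D_k)$. Fact 1 and the compactness of $\mathcal D$ provide $c$.

In case (i), condition on the metrics. By Appendix A.2, $E\|S_i\|_R=O(\sqrt n)$ uniformly in $i$ and in the metric sequence, and the strong law applies to the variables $\|S_i\|_R$. A large $n$ therefore suffices.

In case (ii), the Lipschitz property of $\Pi$ gives
$$\|S_i\|_R\le W_i+Ln\sum_{k\in\text{block }i}\|D_{k+1}-D_k\|,$$
where $L$ is a constant and
$$W_i:=\max_{D\in\mathcal D}\Bigl\|\sum_{k\in\text{block }i}\bigl(\Pi(D,u_k)-M(D)\bigr)\Bigr\|_R .$$
Approximating $\mathcal D$ by finite nets shows that $EW_0=o(n)$. Choose $n$ with $EW_0\le cn$, and then choose $\delta\le c/(Ln)$. The ergodic theorem and (8) verify the hypothesis of Lemma C.1. □

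*Proof of Proposition 3.* Put $R:=E\,U_0(U_0^TU_0)^{-1}U_0^T$, which belongs to $\mathcal P$ by nondegeneracy. The mean matrix of Scheme 2 is $DR$, and $RDR\in\mathcal P$. The preceding proof applies without further change. □

**Lemma D.1.** *Suppose Assumption 1, for any $r$. Suppose that some $M(D)+M(D')$ has an eigenvalue with negative real part. Suppose also that a.s. there is $n$ such that, for all orthogonal unit vectors $q,x$,*
$$U_j^Tx\ne0\quad\text{and}\quad q\notin\operatorname{ran}U_j\qquad\text{for some }j<n. \tag{D.1}$$
*Then the conclusion of Theorem 2(b) holds.*

*Proof.* Let $\mathcal D\subset\mathcal P$ be a compact neighborhood of the segment $[D,D']$. Let $\bar D_k$ be a periodic sequence that travels back and forth along the segment in steps of size at most $\delta/2$, resting for the same long time at each end. Put $D_k:=\bar D_k+Z_k$. Here the $Z_k$ are i.i.d., independent of the input, and uniform in a small ball of symmetric matrices, centered at zero and of radius at most $\delta/4$.

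We apply Lemma C.2 with $Y_k=U_k$. For long rests and a small ball, $\bar A$ is close to $(M(D)+M(D'))/2$, so (i) holds.

For (ii), take $U=U_j$ from (D.1). Let $q'\ne0$ be the component of $q$ orthogonal to $\operatorname{ran}U$, and let $y:=U(U^T\bar D_jU)^{-1}U^Tx\ne0$. Adding $t(q'y^T+yq'^T)$ to $\bar D_j$ leaves $U^T\bar D_jU$ unchanged and changes $q^T\Pi x$ by $t\|q'\|^2\|y\|^2$. Thus $q^TA_jx$ is a nonconstant rational function of $Z_j$, and it has no atoms. The other summands are conditionally independent of it, so the sum has no atoms either. □

*Proof of Theorem 2(b).* Theorem 1 supplies $D$ and $D'$. By ergodicity and nondegeneracy, a.s. some finite list $u_0,\dots,u_{n-1}$ spans $\mathbb R^N$. Given $q\perp x$, choose $j<n$ with $u_j^Tx\ne0$. Then $q$ is not parallel to $u_j$, so (D.1) holds. Apply Lemma D.1. □

*Proof of Theorem 3.* For (a), apply Lemma C.1 with $M_k=M(\bar D)$ and $R=\bar D^{-1}$, so that $RM_k=C(\bar D)\in\mathcal P$. In the periodic case, take $n$ to be a multiple of the period. The $S_i$ are stationary and ergodic, and they are centered by Proposition 1(a). Appendix A.2 gives $E\|S_0\|_R=O(\sqrt n)$, so a large $n$ suffices.

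For (b), take i.i.d. inputs with the law in Proposition 1(b). Apply Lemma C.2 with $Z_k=u_k$, and with $Y_k=D_k$ in the stationary case or constant $Y$ in the periodic case. The negative determinant gives (i). For fixed $D$ and unit vectors $q,x$, the rational function $(q^TDu)(u^Tx)/(u^TDu)$ vanishes on $x^\perp$ but not identically. Since $u$ has a density, (ii) holds with $n=1$. □

*Proof of Theorem 4.* We repeatedly use the fact that a nonzero polynomial in the samples is a.s. nonzero. In particular, Assumption 1 holds. After reversing time, write $U=U_0$ as the Hankel matrix $U_{ij}=\sigma_{i+j-1}$.

**Step 1: reduction to order one.** The leading minor of $U$ of order $r-1$ is a.s. nonzero. Hence there is a unique $\beta\in\mathbb R^r$ with $\beta_r=1$ that is annihilated by the first $r-1$ rows of $U$. It depends only on $\sigma_1,\dots,\sigma_{2r-2}$. We have $U\beta=(0,\xi)$, where
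$$\xi_i=\sum_{j=1}^r\beta_j\sigma_{i+j-1},\qquad r\le i\le N .$$
Each $\xi_i$ contains a new sample with coefficient one, so $\xi\in\mathbb R^{N-r+1}$ has a density.

For a positive definite $D$ of order $N-r+1$, put $\hat D:=\operatorname{diag}(I_{r-1},D)$ and $T:=\operatorname{diag}(\epsilon^{-1}I_{r-1},I)$. Then
$$T^{-1}\Pi(T\hat DT,U)\,T=\Pi(\hat D,TU).$$
As $\epsilon\to0$, the range of $TU$ tends a.s. to $\mathbb R^{r-1}\oplus\mathbb R\xi$. By bounded convergence,
$$T^{-1}M(T\hat DT)\,T\longrightarrow\operatorname{diag}\bigl(I_{r-1},M_\xi(D)\bigr),$$
where $M_\xi$ is the order-one mean matrix of $\xi$.

If $N\ge r+2$ and $\xi$ is not angular Gaussian, Theorem 1 gives an unstable pair for $M_\xi$. For small $\epsilon$, the limit above turns it into an unstable pair for $M$.

**Step 2: $\xi$ is not angular Gaussian for large $N$.** Truncations of an angular Gaussian vector are angular Gaussian. It therefore suffices to refute the possibility that $\xi$ is angular Gaussian for every $N$.

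The spectrum $S(\omega):=\sum_k\operatorname{Cov}(\sigma_0,\sigma_k)\cos k\omega$ is continuous and not identically zero. Choose distinct rational multiples $\omega_1,\omega_2\in(0,\pi)$ of $\pi$ at which it is positive. For large multiples $n$ of their common period, set
$$X_{n,l}:=n^{-1/2}\sum_{i=n+1}^{2n}\xi_i\cos(\omega_li),\qquad l=1,2.$$
Under our supposition, each ratio $X_{n,1}/X_{n,2}$ has a Cauchy law, with some location and scale.

Group the samples into periods and apply the central limit theorem of Appendix A.2 to the sums $n^{-1/2}\sum_i\sigma_{i+j-1}\cos(\omega_li)$, indexed by $(j,l)$. They are jointly asymptotically Gaussian and centered. Their limiting covariances are $\frac12S(\omega_l)\cos(\omega_l(j-j'))$ at equal frequencies and zero at different frequencies. By mixing, they are asymptotically independent of $\beta$.

Write $\hat\beta(\omega):=\sum_j\beta_je^{\mathrm ij\omega}$. It follows that $X_{n,1}/X_{n,2}$ converges in law to $\Gamma K$, where $K$ is a standard Cauchy variable independent of
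$$\Gamma:=\sqrt{\frac{S(\omega_1)}{S(\omega_2)}}\;\frac{|\hat\beta(\omega_1)|}{|\hat\beta(\omega_2)|}.$$

The variable $\Gamma$ is a.s. finite and positive, and it is not constant. To see this, note that the rational map from the samples to $\beta$ is onto $\{\beta_r=1\}$: start with $(\sigma_1,\dots,\sigma_{r-1})=(0,\dots,0,1)$ and continue by the recurrence with coefficients $\beta$. Every nonzero polynomial in $\beta_1,\dots,\beta_{r-1}$ is therefore a.s. nonzero. The polynomials $|\hat\beta(\omega_1)|^2$ and $|\hat\beta(\omega_2)|^2$ are nonzero and not proportional, as the choice $\beta=(0,\dots,0,t,1)$ shows.

By convergence of types and symmetry, $\Gamma K$ must have the law of $\gamma_0K$ for a constant $\gamma_0>0$. The characteristic function of $\log|K|$ is $1/\cosh(\pi t/2)$, which never vanishes. Hence $\Gamma=\gamma_0$ a.s., a contradiction.

**Step 3: condition (D.1).** Let $N\ge2r$, and take $N+1$ times $j$ whose matrices $U_j$ share no sample. Almost surely, any $N$ of their first columns are linearly independent, and any two of their ranges meet only at the origin. The minors expressing the second property are nonzero polynomials, because sums of $r$ exponentials with distinct ratios give Vandermonde ranges.

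For any unit vectors $q,x$, at most $N-1$ of these times have $U_j^Tx=0$, and at most one has $q\in\operatorname{ran}U_j$. Thus (D.1) holds, and Lemma D.1 completes the proof. □
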